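\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Price of Hiding the Number of Products in\\ Fully Private Grouped Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fully private grouped matrix multiplication (FPGMM), a master requests products of matrices from two replicated libraries, and any $T$ workers must learn neither which products it wants nor how many. We determine how many workers are needed to do this without padding every request to the largest size, when the master pays for every symbol it orders and each worker sees its own load. Let $M$ be the largest request size, capped at the size of the larger library, and limit the mean download to $\lambda>1$ times the size of the actual request. Perfect privacy is then impossible once $M>\lambda$. We analyze two relaxations as $M\to\infty$ with the other parameters fixed. If a maximal leakage of $\ln(1+\delta)$ is allowed, the least number of workers is $(1+o(1))\,Tc\ln M/\delta$, where $c=\Theta(T/\ln\lambda)$ is the value of a linear program that we evaluate within a factor $1+1/T$. If privacy is perfect but an event of probability $\epsilon$ is exempt from the budget, the least number is $\Theta((1-\epsilon)T^3\log_\lambda M/\epsilon)$, and we find the exact constant as $\epsilon\to0$. The converses cover all zero-error protocols, including nonlinear and multi-round ones. The schemes use one round, and a variant based on cross-subspace alignment also keeps the multiplication work proportional to the request and tolerates stragglers.
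\end{abstract}

\section{Introduction and Motivation}

Large matrix products are often outsourced to workers that already store the data, and the pattern of requests can be as sensitive as the data itself. Private information retrieval (PIR) \cite{chor} hides which file is requested, and its capacity has been studied for colluding servers \cite{sunjafar} and for several files at once \cite{banawan}. \textit{Fully private matrix multiplication} \cite{kim,zhu} hides the indices of a product $\bA_i\bB_j$ drawn from two libraries. Converses for retrieving one product with a factor held by the user appear in \cite{aliasgari}. In all of these problems the number of requested items is public.

Tauz and Dolecek \cite{tauz} observed that this number can itself give the request away. They introduced \textit{fully private grouped matrix multiplication} (FPGMM), in which a set $\cS$ of index pairs and its cardinality are both hidden from any $T$ workers. Their scheme uses cross-subspace alignment (CSA) codes \cite{jia}, and its recovery threshold grows linearly with $|\cS|$. It is private in their model, where all workers receive tasks of the same size and none learns whether its answer is used. However, the workers together then compute and offer enough answers for the largest possible request, even if one product is wanted. If the master orders only the answers it needs, a worker can infer something about $|\cS|$ from being asked. This leaves a basic question open: \textit{can the master hide how much it wants and still pay only for what it wants?}

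In this paper, we answer this question asymptotically, as the range $M$ of request sizes grows with the other parameters fixed. With perfect privacy and a budget on the mean download, the answer is no, for the same reason that the mean download in semantic PIR cannot depend on the requested file \cite{vithana}. Either of two small relaxations changes the answer to yes. If any positive leakage is tolerated, on the order of $T^2\log M$ workers are necessary and sufficient. If privacy must be perfect but the budget may be overrun with small probability, on the order of $T^3\log M$ workers are necessary and sufficient. We obtain the exact leading constant in the first case, and in the second case as the overrun probability tends to zero. By comparison, schemes with a single task size, such as that of \cite{tauz}, need $\Omega(M)$ workers.

Two other lines of work are close to ours. Against one observer who sees the whole transfer, geometric padding leaks $O(\log\log M)$ bits \cite{nikitin}, and optimal paddings can be computed \cite{reed}. Our results give the number of workers needed to bring this leakage down to a constant or to zero. Second, distributions that agree on every $T$ coordinates are dual to polynomial approximation \cite{bivw,bmtw}. For two request sizes, the cubic dependence on $T$ is what the Chebyshev bound on the approximate degree of OR \cite{nisan} predicts, and we borrow that idea. What is new here is the treatment of all sizes at once, the sharp constants, and a converse for arbitrary interactive protocols.

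Section \ref{sec:model} gives the model and Section \ref{sec:example} an example. The results are stated in Section \ref{sec:main}. Sections \ref{sec:scheme} and \ref{sec:converse} prove achievability and the converse, and Section \ref{sec:conclusion} concludes.

\textit{Notation:} Let $[N]=\{1,\dots,N\}$. For a nonnegative vector $x$, $|x|$ is the sum of its entries, and $u_t(x)$ is the sum that remains after the $t$ largest entries are deleted. For a signed measure $\mu$ on a finite set, $|\mu|$ is its pointwise absolute value and $\|\mu\|$ is the total mass of $|\mu|$. Inequalities between measures are pointwise. Unit vectors are written $\be_i$.

\section{System Model and Preliminaries}\label{sec:model}

Each of $N$ workers stores $\bA_1,\dots,\bA_{L_A}$ and $\bB_1,\dots,\bB_{L_B}$, all in $\F^{\alpha\times\alpha}$. A \textit{request} is a nonempty set $\cS\subseteq[L_A]\times[L_B]$ with $|\cS|\le K$. The setting of \cite{tauz} is $K=L_AL_B$. We put
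\[
M=\min\{K,\max(L_A,L_B)\}.
\]
A scheme has the following phases.
\begin{itemize}
\item Encoding Phase: The master draws a private seed from a finite distribution that may depend on $\cS$ but not on the libraries.
\item Query and Computation: The master sends finitely many queries, one after another. Each query and its recipient are determined by $\cS$, the seed and the earlier answers. A query specifies the number of symbols in its answer. The answer is a fixed, arbitrary function of the libraries and of the queries that this worker has received.
\item Reconstruction: The master outputs $\{\bA_i\bB_j:(i,j)\in\cS\}$, correctly for every seed and every value of the libraries.
\end{itemize}
The \textit{view} $V_g$ of worker $g$ is its list of queries, which may be empty. Its \textit{load} $\ell_g$ is the number of symbols it returns, divided by $\alpha^2$. The view determines the load. As in \cite{tauz}, we do not count the upload. Write $P_\cS$ and $\E_\cS$ for probability and expectation under request $\cS$. We require the following for every value of the libraries.
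\begin{itemize}
\item \textit{Privacy with parameter $\delta\ge0$}: For every $\cT\subseteq[N]$ with $|\cT|\le T$,
\begin{equation}\label{eq:privacy}
\sum_v\max_\cS P_\cS(V_\cT=v)\le1+\delta .
\end{equation}
\item \textit{Budget $\lambda>1$ with overrun probability $\epsilon\in[0,1)$}: The normalized download cost is $D=|\ell|/|\cS|$. For every $\cS$ there is an event $\cG$ with
\begin{equation}\label{eq:budget}
P_\cS(\cG)\ge1-\epsilon,\qquad \E_\cS[D\mid\cG]\le\lambda .
\end{equation}
\end{itemize}
The logarithm of the left side of \eqref{eq:privacy} is the maximal leakage \cite{issa}. It bounds the mutual information under every prior and is a standard measure in weakly private retrieval \cite{zhou}. The case $\delta=0$ is perfect privacy: the law of $V_\cT$ does not depend on $\cS$. The case $\epsilon=0$ is an ordinary bound on the mean download. Let $N^*$ be the least $N$ for which a scheme exists, for some $q$ and $\alpha$.

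Our answer involves a constant that describes how evenly one request can spread its loads over a logarithmic scale. A \textit{$(t,\lambda,c)$-design} is a random nonnegative vector $X$ of fixed length, with nonzero entries in a fixed compact subset of $(0,\infty)$, such that $u_t(X)\ge1$ always, $\E|X|\le\lambda$, and
\begin{equation}\label{eq:design}
\E\,\#\{i:a<X_i\le b\}\le c\ln(b/a)\quad\text{for all }0<a<b .
\end{equation}
Let $c_t(\lambda)$ be the infimum of $c$ over all such designs. This is a linear program in the law of $X$.

\begin{lemma}\label{lem:design}
Let $t\ge1$ and $\lambda>1$, and let $m>0$ solve $(e^m-1)/m=\lambda$. Then $\ln\lambda\le m\le2\ln\lambda$ and
\[
t/m\le c_t(\lambda)\le(t+1)/m .
\]
The function $c_t$ is nonincreasing and continuous on $(1,\infty)$.
\end{lemma}
The proof is in the Appendix.

\section{Illustrative Example and Discussion}\label{sec:example}

Let $T=2$, and suppose that the master wants either one product or $K$ products. By additively sharing its queries, it can privately obtain $k$ products from any three workers of load $k$. Let workers $1,2,3$ always deliver one product in this way. In addition, the master chooses a number $w$ and gives an extra load $K$ to $w$ random workers. A large request needs $w\ge3$. Tasks that are not needed are filled with uniformly random queries.

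The obvious choice is $w=0$ for a small request and $w=3$ for a large one. A pair of workers then sees a heavy load with probability at most $6/N$, so \eqref{eq:privacy} holds with $\delta=6/N$.

We can also make the leakage exactly zero. The law of the loads of two workers depends only on $\E w$ and $\E w^2$. Take $N=297$ and choose $w$ as follows.
\begin{center}
\begin{tabular}{l|cccc}
$w$ & $0$ & $3$ & $150$ & $297$\\\hline
small request & $0.9604$ & $0$ & $0.0396$ & $0$\\
large request & $0$ & $0.99$ & $0$ & $0.01$
\end{tabular}
\end{center}
Both rows have $\E w=5.94$ and $\E w^2=891$, so privacy is perfect. The master always decodes. With probability above $0.96$ it has $D\le3+3/K$, whichever request it makes and however large $K$ is.

For general $T$, a large request uses $T+1$ heavy workers. A coalition meets one of them with probability about $T(T+1)/N$. Cancelling this effect in all moments up to order $T$ costs an overrun probability of about $T^2(T+1)/N$. If all sizes up to $M$ are possible, there are about $\log M$ scales to protect, and our scheme pays these prices once per scale. The converse shows that the scales cannot share them.

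\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $T\ge1$, $\lambda>1$, $\epsilon\in[0,1)$ and $\delta\ge0$, and put $c=c_T(\lambda)$. Let $\nu_-$ and $\nu_+$ be the lower and upper limits of $N^*/\ln M$ as $M\to\infty$.
\begin{enumerate}
\item If $\epsilon=\delta=0$, no scheme exists when $M>\lambda$.
\item If $\delta>0$, then
\begin{equation}\label{eq:leaky}
\frac{(1-\epsilon)Tc}{\delta+\epsilon}\le\nu_-\le\nu_+\le\frac{(1-\epsilon)Tc}{\delta+\epsilon/e}.
\end{equation}
In particular, $N^*=(1+o(1))\,Tc\ln M/\delta$ when $\epsilon=0$.
\item If $\delta=0$ and $\epsilon>0$, then
\begin{equation}\label{eq:perfect}
\frac{1-\epsilon}{\epsilon}\Big\lceil\frac T2\Big\rceil^2c\le\nu_-\le\nu_+\le\frac{1-\epsilon}{\epsilon}\,T^2c .
\end{equation}
Moreover, both $\epsilon\nu_-$ and $\epsilon\nu_+$ tend to $T^2c$ as $\epsilon\to0$.
\end{enumerate}
For each $\nu$ above the stated upper bound there is an integer $n$ such that, for large $M$, a one-round scheme with $N=\lfloor\nu\ln M\rfloor$ exists whenever $q\ge N$ and $n\mid\alpha$.
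\end{theorem}

Theorem \ref{thm:main} puts no limit on computation. The next result controls the multiplication work as well.

\begin{theorem}\label{thm:csa}
Fix also integers $r\ge1$ and $s\ge0$, and assume $\lambda>1+1/r$. As $K\to\infty$, the upper bounds in \eqref{eq:leaky} and \eqref{eq:perfect} hold with $K$ in place of $M$ and $c_{2T+s}\big(\lambda r/(r+1)\big)$ in place of $c$, for one-round schemes with $q\ge2N$ and the following properties. Decoding is linear and tolerates any $s$ stragglers, whose loads are included in $D$. Apart from linear encoding, the workers perform $rD|\cS|\alpha^3$ multiplications in total with the standard algorithm.
\end{theorem}

\begin{remark}
By Lemma \ref{lem:design}, for large $M$ and with absolute implied constants,
\[
N^*=\begin{cases}
\Theta\big((1-\epsilon)\,T^2\log_\lambda M/(\delta+\epsilon)\big), & \delta>0,\\[2pt]
\Theta\big((1-\epsilon)\,T^3\log_\lambda M/\epsilon\big), & \delta=0<\epsilon.
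\end{cases}
\]
Thus perfect privacy needs on the order of $T$ times as many workers as an arbitrarily small fixed leakage. The savings under perfect privacy concern the event $\cG$ only. By the proof of part 1, the unconditional mean download is the same for every request.
\end{remark}

\begin{remark}
Suppose that every active worker has the same load $z$ for all requests, as in \cite{tauz}. A single product forces $z\le\lambda$, and a request of size $M$ forces $Nz\ge M$. Hence $N\ge M/\lambda$, however the active workers are chosen. Unequal loads reduce this exponentially.
\end{remark}

\begin{remark}
One may ask for $D\le\lambda$ throughout $\cG$, instead of on average. The design in the proof of Lemma \ref{lem:design}, with $\ln\lambda$ in place of $m$, achieves this with $(T+1)/\ln\lambda\le4c$ in place of $c$. Also, the proof of Theorem \ref{thm:main} applies without change to $T$-colluding PIR of a hidden number of files, at most $M$, from a library of at least $M$ files.
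\end{remark}

\section{Achievable Scheme: Proof of the Upper Bounds}\label{sec:scheme}

Throughout this section $N=\lfloor\nu\ln M\rfloor$, and implied constants may depend on all fixed parameters.

\subsection{General Scheme}\label{sec:general}

Call the products and the library matrices \textit{items}. The master retrieves $k=\min(|\cS|,L_A+L_B)\le2M$ items, namely the requested products or, if these are more numerous, the two libraries.

\subsubsection{Encoding Phase}
Split every item into $n$ column blocks. The master draws a load vector $\ell$ with entries in $\frac1n\mathbb{Z}$ and $u_T(\ell)\ge k$, from a law $\Pi_k$ specified below. Layer $j\ge1$ consists of the $n_j$ workers with $n\ell_g\ge j$. Since
\begin{equation}\label{eq:layers}
\sum_{j\ge1}(n_j-t)^+=n\,u_t(\ell)\quad\text{for every }t,
\end{equation}
the $nk$ wanted blocks can be distributed so that layer $j$ gets at most $(n_j-T)^+$ of them. For a layer with blocks $h_1,\dots,h_p$, put
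\[
\mathbf{v}(x)=\sum_{i=0}^{T-1}\mathbf{z}_ix^i+\sum_{i=1}^{p}\be_{h_i}x^{T+i-1},
\]
where the $\mathbf{z}_i$ are fresh uniform vectors indexed by all blocks. This is ramp secret sharing \cite{shamir,blakley}.

\subsubsection{Query and Computation}
Fix distinct $x_1,\dots,x_N\in\F$. For each layer that contains it, worker $g$ receives $\mathbf{v}(x_g)$ and returns the corresponding linear combination of blocks. Its load is $\ell_g$.

\subsubsection{Reconstruction}
In a layer with $p>0$, the answers are $n_j$ evaluations of a polynomial of degree less than $n_j$. The wanted blocks are among its coefficients.

Given $\ell$, the vectors received by any $T$ workers are independent and uniform. Thus $V_\cT$ is obtained from $\ell_\cT$ through a channel that does not depend on $\cS$, and such a channel cannot increase the sum in \eqref{eq:privacy}. It therefore suffices to find laws $\Pi_k$ such that
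\begin{itemize}
\item[(a)] $u_t(\ell)\ge k$ always, where $t=T$;
\item[(b)] $\Pi_k\ge(1-\epsilon)G_k$ for a law $G_k$ under which $\E|\ell|\le\lambda k$;
\item[(c)] $\sum_v\sup_k\Pi_k(\ell_\cT=v)\le1+\delta$ whenever $|\cT|=T$.
\end{itemize}
The event $\cG$ is that the master uses the mixture component $G_k$. For use in Theorem \ref{thm:csa}, we construct these laws for any fixed $t$ and all real $k\in[1,2M]$.

\subsection{Choice of Loads}

Fix $c_0>c_t(\lambda)$. By Lemma \ref{lem:design}, there is a $(t,\lambda/\gamma^2,c_0)$-design $X$ for some $\gamma>1$. Let its nonzero entries lie in $[x_-,x_+]$. Choose $n$ so large that $[\gamma^j,\gamma^{j+1})$ contains a multiple $z_j$ of $1/n$ whenever $\gamma^j\ge x_-$. Define the set of \textit{levels}
\[
\cZ=\{z_j:x_-\le\gamma^j<2\gamma Mx_+\}.
\]
Round every entry of $kX$ in $(\gamma^{j-1},\gamma^j]$ up to $z_j$. We call the resulting multiset of nonzero entries a \textit{pattern}. For a pattern $\pi$, let $G_\pi$ be the law that gives its entries to distinct uniformly random workers. Let $G_k$ be the resulting mixture of the $G_\pi$. Under $G_k$, we have $u_t(\ell)\ge k$ and $\E|\ell|\le\lambda k$.

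For a given $k$, only a set $\cZ_k$ of $O(1)$ consecutive levels can occur. Hence there are $O(\ln M)$ patterns in all. By \eqref{eq:design}, the mean number $a_k(z)$ of workers at level $z$ is at most $a=c_0\ln\gamma$. Since $|\cZ|=\log_\gamma M+O(1)$,
\begin{equation}\label{eq:mass}
a|\cZ|/N=c_0/\nu+o(1).
\end{equation}

Let $z_*$ be an integer larger than $2M$ and than every level, and let $F$ be the law that gives load $z_*$ to $t+1$ random workers. These loads suffice for every $k$. Let $\beta_{z,y}$ be the law under which each worker independently has load $z$ with probability $y$ and load $0$ otherwise.

For laws $P$ and $P'$, let $P*P'$ be the law of the coordinatewise maximum of independent samples. We extend $*$ bilinearly to signed measures on $(\cZ\cup\{0,z_*\})^N$. It is associative and commutative, it commutes with taking marginals, and $|P*P'|\le|P|*|P'|$. Its identity $\one$ is the point mass at the zero vector. For every $P\ge0$, the measure $P*F$ is supported on vectors that satisfy (a).

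\subsection{Privacy with Leakage}

Let $\delta>0$. Let $H_k$ be the average of $\beta_{z,1/T}*F$ over $z\in\cZ\setminus\cZ_k$, and put
\[
\Pi_k=(1-\epsilon)G_k+\epsilon H_k .
\]
Then (a) and (b) hold. If $H$ denotes the average over all $z\in\cZ$, then $H_k\le(1+o(1))H$ uniformly in $k$.

Call a value of $\ell_\cT$ \textit{single} if it has exactly one nonzero entry and this entry lies in $\cZ$. The $T|\cZ|$ single values are equally likely under $H$, with total probability
\[
\phi=(1-o(1))(1-1/T)^{T-1}\ge1/e-o(1).
\]
A single value has probability at most $a/N$ under $G_k$, and it cannot have positive probability under both $G_k$ and $H_k$. By \eqref{eq:mass}, the single values contribute at most $\max\{(1-\epsilon)Tc_0/\nu,\ \epsilon\phi\}+o(1)$ to the sum in (c).

Under all the $G_k$ together, only $O(\ln M)$ values with two or more nonzero entries can occur, each with probability $O(N^{-2})$. So the values that are not single, including zero, contribute at most $(1-\epsilon)+\epsilon(1-\phi)+o(1)$. The total is at most
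\[
1+\big((1-\epsilon)Tc_0/\nu-\epsilon/e\big)^++o(1).
\]
This is below $1+\delta$ for large $M$ if $\nu>(1-\epsilon)Tc_0/(\delta+\epsilon/e)$. Taking $c_0$ close to $c_t(\lambda)$ proves the upper bound in \eqref{eq:leaky}.

\subsection{Perfect Privacy}\label{sec:perfect}

Write $P\equiv P'$ if two signed measures have the same marginal on every set of $T$ workers. This relation is preserved by linear combinations and by $*$. We express each $G_k-\one$, up to this relation, as a small signed measure, and then dominate all of these measures at once.

\subsubsection{A Differentiation Formula}
The shifted Chebyshev polynomial
\begin{equation}\label{eq:cheb}
h(y)=\sin^2\big(T\arcsin\sqrt y\big)
\end{equation}
has degree $T$, and $h'(0)=T^2$. Let $y_i=\sin^2(i\pi/2T)$ for $0\le i\le T$. Differentiating the Lagrange interpolation formula gives $f'(0)=\sum_i\sigma_if(y_i)$ for all $f$ of degree at most $T$, where
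\[
\sigma_0=-\sum_{j\ge1}\frac1{y_j},\qquad
\sigma_i=\frac1{y_i}\prod_{j\ne0,i}\frac{y_j}{y_j-y_i}\quad(i\ge1).
\]
Thus $\sigma_i>0$ exactly when $i$ is odd. Since $h(y_i)$ is $1$ for odd $i$ and $0$ for even $i$,
\begin{equation}\label{eq:sigma}
\sum_{i\text{ odd}}\sigma_i=T^2 .
\end{equation}
Put $\Gamma_z=\sum_i\sigma_i\beta_{z,y_i}$. The marginal of $\beta_{z,y}$ on $T$ workers is a polynomial of degree at most $T$ in $y$, so the marginal of $\Gamma_z$ is its derivative at $0$. It has mass $-T$ at the zero vector, mass $1$ at each vector $z\be_g$, and no other mass.

\subsubsection{Linearization}
For a pattern $\pi$, consider
\[
G_\pi-\one-\frac1N\sum_{z\in\pi}\Gamma_z ,
\]
where the sum counts multiplicities. Its marginal is the same on every set of $T$ workers. This marginal is a symmetric tensor of order $T$ over the alphabet $\pi\cup\{0\}$, and its norm is $O(N^{-2})$.

Such tensors are spanned by the powers $\rho^{\otimes T}$ of probability vectors, because a homogeneous polynomial that vanishes on the simplex is zero. Fix a basis of such powers for each alphabet size. The alphabets have bounded size, so the coefficients of our marginal are $O(N^{-2})$, uniformly in $\pi$. Replacing each $\rho^{\otimes T}$ by $\rho^{\otimes N}$ gives a signed measure $E_\pi$ with
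\begin{equation}\label{eq:linear}
G_\pi\equiv\one+\frac1N\sum_{z\in\pi}\Gamma_z+E_\pi,\qquad\|E_\pi\|=O(N^{-2}).
\end{equation}
Averaging over $\pi$ gives $G_k\equiv\one+\Delta_k$, where for every $k$,
\[
\Delta_k\le\Lambda:=\frac aN\sum_{z\in\cZ}\sum_{i\text{ odd}}\sigma_i\beta_{z,y_i}+\sum_\pi|E_\pi| .
\]
By \eqref{eq:mass} and \eqref{eq:sigma}, $\|\Lambda\|=T^2c_0/\nu+o(1)$. Using $|\sigma_i|$ and summing over all $i$ instead, we get a measure $\Lambda'$ with $|\Delta_k|\le\Lambda'$ for every $k$ and $\|\Lambda'\|=O(1)$.

\subsubsection{A Common Law}
The argument for \eqref{eq:linear} also gives $F\equiv\one+\Delta$ with $\|\Delta\|=O(1/N)$. Put $\Phi=\sum_{j\ge1}(-\Delta)^{*j}$. Then $\|\Phi\|=O(1/N)$ and $(\one+\Phi)*F\equiv\one$. Let
\[
\Psi=\Lambda+\Lambda'*|\Phi|,\qquad\psi=\|\Psi\|=T^2c_0/\nu+o(1).
\]
For every $k$ we have $\Psi\ge\Delta_k*(\one+\Phi)$. Hence
\[
\Pi_k=\frac{G_k+\big(\Psi-\Delta_k*(\one+\Phi)\big)*F}{1+\psi}
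\]
is nonnegative and satisfies (a). Furthermore,
\[
\Pi_k\equiv\frac{\one+\Delta_k+\Psi*F-\Delta_k}{1+\psi}=\frac{\one+\Psi*F}{1+\psi}.
\]
The right side has mass one and does not depend on $k$. So $\Pi_k$ is a probability law, and (c) holds with $\delta=0$. Condition (b) holds if $\psi\le\epsilon/(1-\epsilon)$, which is true for large $M$ when $\nu>(1-\epsilon)T^2c_0/\epsilon$. This proves the upper bound in \eqref{eq:perfect}.

\subsection{Computation and Stragglers: Proof of Theorem \ref{thm:csa}}

We run the CSA code of \cite{tauz} in each layer. Put $t=2T+s$, and split each $\bB_j$ into $n$ column blocks $\widetilde\bB_{j'}$. For a layer with $n_j>t$ workers, put
\[
d=\Big\lceil\frac{n_j-t+1}{r+1}\Big\rceil,\qquad p=n_j-t+1-d .
\]
Then $\frac r{r+1}(n_j-t)\le p\le rd$. So up to $p$ wanted block products can be divided into $r$ groups of size at most $d$. Give these products distinct poles $f_{i,j'}$ outside $\{x_1,\dots,x_N\}$. For a group $\mathcal{Q}$, let $\omega(x)=\prod_{\mathcal{Q}}(x-f_{i,j'})$ and
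\begin{align*}
\mathbf{a}(x)&=\omega(x)\Big(\sum_{(i,j')\in\mathcal{Q}}\frac{\be_i}{x-f_{i,j'}}+\mathbf{z}(x)\Big),\\
\mathbf{b}(x)&=\sum_{(i,j')\in\mathcal{Q}}\frac{\be_{j'}}{x-f_{i,j'}}+\mathbf{z}'(x),
\end{align*}
where $\mathbf{z}$ and $\mathbf{z}'$ are fresh uniform vector polynomials of degree less than $T$. Layers with $n_j\le t$ use $r$ empty groups.

Worker $g$ combines the $\bA_i$ with coefficients $\mathbf{a}(x_g)$ and the $\widetilde\bB_{j'}$ with coefficients $\mathbf{b}(x_g)$. It multiplies the two results and adds over the $r$ groups. This costs $r\alpha^3/n$ multiplications per layer, and $r\ell_g\alpha^3$ in all. The answer is the value at $x_g$ of a rational function with at most simple poles. Its residues are known nonzero multiples of the wanted blocks, and its polynomial part has degree at most $d+2T-2$. After clearing denominators, any $p+d+2T-1=n_j-s$ answers determine it.

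Given $\ell$, any $T$ workers again receive independent uniform vectors. By \eqref{eq:layers}, the loads suffice if $u_t(\ell)\ge k$, where $k=(r+1)|\cS|/r\in[1,2K]$. The laws $\Pi_k$ constructed above, with $K$ for $M$ and $\lambda r/(r+1)$ for $\lambda$, complete the proof.

\section{Converse: Proof of the Lower Bounds}\label{sec:converse}

By symmetry, assume $L_B\ge M$. Set every $\bA_i$ to the identity, and let $\bB=(\bB_j)_j$ be uniform. From now on, $P_\cS$ includes the average over $\bB$. Conditions \eqref{eq:privacy} and \eqref{eq:budget} survive this averaging. The request $\{1\}\times J$ asks for $\bB_J=(\bB_j)_{j\in J}$.

For a fixed request and seed, the possible strings of answers form a prefix-free set. Hence a request $\{1\}\times J$ with $|J|=M$ has $\E|\ell|\ge M$. If $\delta=0$, each $\E_\cS\ell_g$ is independent of $\cS$, so a single product has $\E D\ge M$. This proves part 1.

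For the other parts, consider a sequence of schemes with $M\to\infty$ and $N\le\nu\ln M$, where $\nu>0$ is fixed. By adding idle workers, we may assume $N=\lfloor\nu\ln M\rfloor$. We must bound $\nu$ from below. Put $\tau=\ln M$. For a single product, Markov's inequality gives
\begin{equation}\label{eq:small}
P\big(\max_g\ell_g>\tau\big)\le\epsilon+\lambda/\tau=\epsilon+o(1).
\end{equation}
We order the workers by decreasing load, breaking ties by index.

\subsection{From Schemes to Designs}

The first step shows that condition (a) is essentially necessary. This needs an argument because the $T$ most loaded workers form a random set, whereas \eqref{eq:privacy} concerns fixed sets. The proof is in the Appendix.

\begin{lemma}\label{lem:top}
Fix $\eta\in(0,1/2)$. For every integer $k$ with $\tau^2\le k\le\lceil M/\tau^{T+1}\rceil$, there is a request $\cS_k$ of size $k$ such that, uniformly in $k$,
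\[
P_{\cS_k}\big(|\ell|\le k/\eta,\ u_T(\ell)<(1-\eta)k\big)=o(1).
\]
\end{lemma}

The second step shows that a measure which dominates the large loads of every request must have large mass.

\begin{lemma}\label{lem:envelope}
Fix $\xi>0$ and $0\le\rho<1-\epsilon$. Let $W\in[0,1]$ be a function of $\ell$ with $\E_\cS[1-W]\le\rho+o(1)$ uniformly in $\cS$. Suppose that for each fixed $n_0$ there is a measure $\mu$ on $(\tau,\infty)$ with $\|\mu\|\le(\xi+o(1))N$ such that, for all $\cS$ and $z>\tau$,
\[
\E_\cS\big[W\cdot\#\{g\text{ among the first }n_0:\ell_g=z\}\big]\le\mu(z).
\]
Then
\[
\xi\nu\ge(1-\epsilon-\rho)\;c_T\Big(\frac{\lambda(1-\epsilon)}{1-\epsilon-\rho}\Big).
\]
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. Draw $\kappa\in[\tau^2,M/\tau^{T+1}]$ with $\ln\kappa$ uniform, run the scheme on $\cS_k$ with $k=\lceil\kappa\rceil$, and put $X=\ell/\kappa$. For each $z>0$, the probability that $a<z/\kappa\le b$ is at most $(1+o(1))\ln(b/a)/\ln M$. Therefore, if nonnegative weights $\theta_g(\ell)$ satisfy $\E_\cS\sum_{g:\ell_g=z}\theta_g\le\mu'(z)$ for all $\cS$ and $z>0$, then
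\begin{equation}\label{eq:average}
\E\sum_{g:\,a<X_g\le b}\theta_g\le(1+o(1))\frac{\|\mu'\|}{\ln M}\ln\frac ba .
\end{equation}

First take $\theta_g=1$ and $\mu'(z)=\sum_g\max_\cS P_\cS(\ell_g=z)$. By \eqref{eq:privacy}, $\|\mu'\|\le(1+\delta)N$. So for large $M$, the entries of $X$ that are at most $\eta^2$ have expected sum at most $C\eta^2$, where $C=2\nu(1+\delta)$.

Let $\cG'\subseteq\cG$ be the event on which, in addition, these entries sum to at most $\eta$, $|\ell|\le k/\eta$, and $u_T(\ell)\ge(1-\eta)k$. By Markov's inequality and Lemma \ref{lem:top}, $P(\cG\setminus\cG')\le(C+\lambda)\eta+o(1)$. With $p=P(\cG)\ge1-\epsilon$, we obtain
\[
p':=\E[W1_{\cG'}]\ge p-\rho-(C+\lambda)\eta-o(1).
\]

On $\cG'$, keep only the entries of $X$ that exceed $\eta^2$, and divide them by $1-2\eta$. There are at most $n_0=\lceil2\eta^{-3}\rceil$ of them. Padding with zeros gives a vector $X'$ of length $n_0$ with $u_T(X')\ge1$, whose nonzero entries lie in a fixed compact set. The kept entries belong to workers among the first $n_0$, with loads above $\eta^2\tau^2>\tau$.

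Now give $X'$ the law induced by the density $W1_{\cG'}/p'$. Apply \eqref{eq:average} with $\mu'=\mu$, taking $\theta_g=W$ for the workers among the first $n_0$ with load above $\tau$, and $\theta_g=0$ for the others. Together with \eqref{eq:budget}, this shows that $X'$ is a $(T,\lambda',c')$-design with
\[
\lambda'=\frac{(1+o(1))\lambda p}{(1-2\eta)p'},\qquad c'=\frac{\xi\nu+o(1)}{p'}.
\]
Thus $c'\ge c_T(\lambda')$. Let $M\to\infty$ and then $\eta\to0$. The claim follows from Lemma \ref{lem:design}, since $p/(p-\rho)$ is nonincreasing in $p$.
\end{proof}

\subsection{Privacy with Leakage}

Let $\cT$ be a uniformly random set of $T$ workers, and put $Z=\max_{g\in\cT}\ell_g$. By \eqref{eq:privacy}, $\sum_z\max_\cS P_\cS(Z=z)\le1+\delta$. By \eqref{eq:small}, the values $z\le\tau$ account for at least $1-\epsilon-o(1)$ of this sum.

Given $\ell$, each of the first $n_0$ workers is the only one of them in $\cT$ with probability $(1-o(1))T/N$. In that case $Z$ equals its load, and these events are disjoint. So Lemma \ref{lem:envelope} applies with $W=1$, $\rho=0$ and
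\[
\mu(z)=(1+o(1))\frac NT\max_\cS P_\cS(Z=z),\qquad\xi=\frac{\delta+\epsilon}T .
\]
This proves the lower bound in \eqref{eq:leaky}.

\subsection{Perfect Privacy}

Let $\delta=0$. Then any linear combination of functions that each depend on at most $T$ loads has the same mean under every request. We use this fact twice.

First, let $d=\lceil T/2\rceil$, let $\mathsf{L}_j$ be the Legendre polynomials, and put
\[
w(y)=\Big(\frac1{d^2}\sum_{j=0}^{d-1}(2j+1)\mathsf{L}_j(1-2y)\Big)^2 .
\]
Then $w\ge0$, $\deg w\le T-1$ and $w(0)=1$. By orthogonality, $\int_0^1w=d^{-2}$. Let $Y_g$ be the fraction of workers that precede $g$. It is an average of indicators, each depending on $\ell_g$ and one other load. Hence
\[
\mu_0(z)=\E_\cS\sum_{g:\ell_g=z}w(Y_g)
\]
does not depend on $\cS$. We always have
\[
\sum_gw(Y_g)=\sum_{i=0}^{N-1}w(i/N)=(1+o(1))N/d^2 .
\]
Evaluating $\mu_0$ for a single product and using \eqref{eq:small}, we find that its mass above $\tau$ is at most $(\epsilon+o(1))N/d^2$. The first $n_0$ workers have $w(Y_g)=1+o(1)$. So Lemma \ref{lem:envelope} applies with $W=1$, $\rho=0$, $\mu=(1+o(1))\mu_0$ and $\xi=\epsilon/d^2$. This proves the lower bound in \eqref{eq:perfect}.

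Second, assume $\epsilon<1/2$. Let $Y$ be the fraction of workers with load above $\tau$, and put $W=h(Y)/(T^2Y)$, with $h$ as in \eqref{eq:cheb}. This is a polynomial of degree $T-1$ in $Y$ that equals $1$ at $Y=0$. It lies in $[0,1]$ because $|\sin T\varphi|\le T|\sin\varphi|$. Both $\E_\cS[1-W]$ and
\[
\mu(z)=\E_\cS\big[W\cdot\#\{g:\ell_g=z\}\big],\qquad z>\tau,
\]
are independent of $\cS$. Evaluating them for a single product gives $\E_\cS[1-W]\le\epsilon+o(1)$ and
\[
\|\mu\|=N\,\E h(Y)/T^2\le(\epsilon+o(1))N/T^2 .
\]
Lemma \ref{lem:envelope} with $\rho=\epsilon$ yields
\[
\epsilon\nu_-\ge(1-2\epsilon)\,T^2\,c_T\Big(\frac{\lambda(1-\epsilon)}{1-2\epsilon}\Big).
\]
The right side tends to $T^2c$ as $\epsilon\to0$, which matches the upper bound in \eqref{eq:perfect}. This completes the proof of Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

We determined, for a growing range $M$ of request sizes, how many workers are needed to hide the number of requested products while paying in proportion to it. The order is $T^2\log M$ with a small leakage, and $T^3\log M$ with perfect privacy and rare overruns. For fixed $\epsilon>0$, our bounds differ by a factor of at most $e$ in \eqref{eq:leaky} and at most $4$ in \eqref{eq:perfect}. Closing these gaps remains open, as does the regime in which $T$ grows with $M$.

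\appendix

\subsection{Proof of Lemma \ref{lem:design}}

The number $\lambda$ is the mean of $e^z$ over $[0,m]$, so $e^{m/2}\le\lambda<e^m$. This gives the bounds on $m$.

\textit{Lower bound.} Let $X$ be a $(t,\lambda,c)$-design, and let $\theta$ be its $(t+1)$-th largest entry. Each of the $t$ largest entries has $x/(1+tx)\ge\theta/(1+t\theta)$, and each other entry has $x/(1+tx)\ge x/(1+t\theta)$. Hence
\[
\sum_i\frac{X_i}{1+tX_i}\ge\frac{t\theta+u_t(X)}{1+t\theta}\ge1 .
\]
Put $f(x)=\big(e^mx/(1+tx)-x\big)^+$. Then $\sum_if(X_i)\ge e^m-|X|$, and \eqref{eq:design} gives
\[
e^m-\lambda\le c\int_0^\infty f(x)\frac{dx}x=c\,\frac{me^m-e^m+1}t=\frac{cm}t(e^m-\lambda).
\]
So $c\ge t/m$.

\textit{Upper bound.} For small $\eta>0$, let $Z$ be uniform on $[\eta,m-\eta]$ and put $\theta=(e^Z-1)/(t+1)$. Let $X$ have $t+\lceil1/\theta\rceil$ entries equal to $\theta$, and all other entries zero. Then $u_t(X)\ge1$ and $|X|\le1+(t+1)\theta=e^Z$. By convexity, $\E e^Z\le\lambda$. The variable $\theta$ has density $(t+1)e^{-Z}/(m-2\eta)$, and there are at most $e^Z/\theta$ nonzero entries. So \eqref{eq:design} holds with $c=(t+1)/(m-2\eta)$. Now let $\eta\to0$.

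Monotonicity of $c_t$ is immediate. A mixture of two designs is a design with the averaged parameters, so $c_t$ is convex. Being finite on $(1,\infty)$, it is continuous there.

\subsection{Proof of Lemma \ref{lem:top}}

Put $Q=q^{\alpha^2}\ge2$, $b=\lfloor M/k\rfloor$, $d=\lceil4/\eta^2\rceil$ and $\zeta=Q^{-(1-\eta/2)k}$. Choose disjoint sets $J_1,\dots,J_b\subseteq[M]$ of size $k$, and let $P_i$ denote probability under the request $\{1\}\times J_i$.

Fix a set $\cT$ of $T$ workers. Call a run \textit{lopsided} if $|\ell|\le k/\eta$ and the workers outside $\cT$ have total load at most $(1-\eta)k$. We claim that
\begin{equation}\label{eq:lopsided}
\frac1b\sum_{i=1}^bP_i(\text{lopsided})\le Q^{-\eta k/2}+M^dQ^{-k/\eta}+\frac{d(1+\delta)}b .
\end{equation}
For large $M$ we have $k\ge\tau^2$ and $b\ge\tau^{T+1}/2$, so the right side is $O(\tau^{-T-1})$. The event in the lemma implies that the run is lopsided for one of at most $N^T=O(\tau^T)$ sets $\cT$. Thus \eqref{eq:lopsided} gives an $i$ for which this event has probability $O(1/\tau)$.

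To prove \eqref{eq:lopsided}, let $v$ be a view of $\cT$. The \textit{cell} of $(v,\bB)$ is the set of all libraries $\bB'$ under which the workers in $\cT$ would answer $v$ as they do under $\bB$. An index $j\in[b]$ is \textit{exposed} if at least a fraction $\zeta$ of the cell agrees with $\bB$ on $J_j$. This depends only on $(v,\bB)$. We divide the lopsided runs of request $i$ into three cases. In the first two we fix the seed, so that the transcript of queries and answers is a function of $\bB$. A transcript determines its cell.

\textit{Case 1: $i$ is not exposed.} All libraries that produce a given transcript lie in its cell, and by correctness they agree on $J_i$. So the probability of such a transcript is at most $\zeta$ times that of its cell.

List the answers from outside $\cT$ in order, and pad them with zeros to $\lfloor(1-\eta)k\alpha^2\rfloor$ symbols. Suppose that two different transcripts give the same string. They first differ in an answer to the same query. This answer cannot come from outside $\cT$, since it would occupy the same positions of the string. So it comes from $\cT$, and the two cells are disjoint. There are at most $Q^{(1-\eta)k}$ strings, so this case has probability at most $\zeta Q^{(1-\eta)k}=Q^{-\eta k/2}$.

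\textit{Case 2: at least $d$ indices are exposed.} By prefix-freeness, at most $Q^{k/\eta}$ transcripts have $|\ell|\le k/\eta$. For a given transcript, $j$ is exposed only if $\bB_{J_j}$ lies in a list of at most $1/\zeta$ values determined by the cell. The $\bB_{J_j}$ are independent and uniform. So $d$ of them lie in their lists with probability at most
\[
b^d(Q^{-k}/\zeta)^d\le M^dQ^{-2k/\eta}.
\]
Summing over transcripts gives the second term of \eqref{eq:lopsided}.

\textit{Case 3: $i$ is one of fewer than $d$ exposed indices.} Fix $\bB$. Each view $v$ falls into this case for fewer than $d$ values of $i$. The sum over $i$ of the conditional probabilities is therefore at most
\[
d\sum_v\max_iP_i(V_\cT=v\mid\bB)\le d(1+\delta),
\]
by \eqref{eq:privacy}. Averaging over $\bB$ and dividing by $b$ gives the third term of \eqref{eq:lopsided}.

\end{document}
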